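# Two Gradient Steps to a Statistical Induction Head: A Short Proof by Spin Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers trained on random Markov chains learn to predict from the bigram counts of their context. Edelman et al. (2024) explain this in a minimal two-layer model, where their main theorem says that two gradient steps with a curriculum reach the bigram solution. We give a short, self-contained proof. With tokens written as $\pm1$, the gradient consists of two-point and four-point correlations. A sign symmetry of the prior makes these correlations positive in the first step. In the second step, exchanging two time gaps cancels the off-diagonal part of the second layer. The proof needs no eigendecomposition and no limit, and it gives an error bound at every sequence length.

## 1 Introduction

An *induction head* finds earlier occurrences of the current token and promotes the tokens that came after them. This circuit is a basic mechanism of in-context learning (ICL) (Elhage et al., 2021; Olsson et al., 2022). It needs two cooperating layers, which raises the question of how gradient descent finds it.

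Edelman et al. (2024) study this question through in-context learning of Markov chains (ICL-MC). Their main technical result (Proposition A.3, stated informally as Proposition 3.2) concerns a minimal linear transformer on two states. The model takes one gradient step on uniformly random chains, and then one on symmetric chains within $\epsilon$ of a fair coin. As the training length $t$ grows, its output becomes an $O(\epsilon^4)$ multiple of the bigram count, up to an error $O(\epsilon^6)$.

Their proof computes the gradients in closed form. It diagonalizes the transition matrix, evaluates four triple sums, and treats the matrix entries case by case. The decisive sign comes from comparing the values of two double integrals. We show that the theorem needs none of these calculations. Our main points are the following.

- **One formula serves both steps.** Two vectors of correlations determine the gradients of both layers (Lemma 3.1).
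- **Symmetry aligns the second layer.** Each correlation is a sum of monomials with nonnegative means, so its sign is known without evaluating it (Lemma 3.2).
- **Independent flips give the bigram solution.** Under the curriculum, each correlation is a single moment of a uniform variable (Lemma 3.3).
- **The result holds at finite length.** Proposition 3.4 covers every length and position, and shows that the bigram coefficient is positive.

The whole proof is in Appendix A. Appendix B, which the proof does not use, recovers the constants in the original paper's supporting lemma.

### 1.1 Related Work

**The minimal model.** The model, curriculum and theorem are due to Edelman et al. (2024). So is the plan of aligning the second layer first and learning the positional weights afterwards. We refer throughout to their arXiv version of February 2024, which contains the only earlier proof of this theorem that we know. As we recall it, their later NeurIPS version analyzes a modified model and training procedure. We have not compared our argument with that text.

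**Induction heads.** Bietti et al. (2023) build an induction head by successive gradient steps on a task with trigger tokens. Nichani et al. (2024) and Chen et al. (2024) prove training guarantees for softmax attention on Markov data. These results concern other models and algorithms.

**Symmetry.** Gibson et al. (2026) and Musat et al. (2026) use invariance under token relabeling to reduce training dynamics to a few coordinates. Our two-parameter form of the second layer is an elementary case of this idea.

**Correlation inequalities.** Expanding with nonnegative coefficients and removing odd terms by symmetry is the classical proof of the first Griffiths inequality (Griffiths, 1967; Kelly and Sherman, 1968; Ginibre, 1970). Lemma 3.2 applies this method to the random parameters of the chain. Lemma 3.3 uses the standard bond variables of the one-dimensional Ising model. Both lemmas are proved in full.

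## 2 Setup

We recall the setting of the theorem, naming the two states $+1$ and $-1$.

### 2.1 ICL-MC Task

Draw $(a,b)$ from a prior, and let $x_1,\dots,x_{t+1}$ be the stationary Markov chain with transition matrix
$$\begin{pmatrix}a&1-a\\1-b&b\end{pmatrix}.$$
Under the *uniform prior*, $a$ and $b$ are independent and uniform on $(0,1)$. Under the *curriculum prior*, $a=b$ is uniform on $[\frac12-\epsilon,\frac12+\epsilon]$, where $0<\epsilon<\frac12$.

Put $\delta=a-b$ and $\lambda=a+b-1$. For a fixed chain,
$$\mathbb E[x_n\mid x_1,\dots,x_{n-1}]=\delta+\lambda x_{n-1},\qquad \mathbb E[x_1]=\frac{\delta}{1-\lambda}.\tag{1}$$
The first identity is checked at $x_{n-1}=\pm1$, and the second follows by stationarity.

### 2.2 The Minimal Model and the Bigram Strategy

The parameters are positional weights $v\in\mathbb R^t$ (the first layer) and a $2\times2$ matrix $W$ (the second layer). The logit of state $i$ at position $p$ is
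$$f_{p,i}=\sum_{1\le s\le r\le p}\mathbb 1\{x_r=i\}\,v_{r-s+1}\,W_{x_p,x_s}.\tag{2}$$
Define
$$N_j(p,i)=\#\{r:\ j\le r\le p,\ x_r=i,\ x_{r-j+1}=x_p\}\le p.$$
If $W=I$, then $f_{p,i}=\sum_{j\le p}v_jN_j(p,i)$. The *bigram solution* outputs $N_2(p,i)$, the number of times that $i$ has followed the current token.

### 2.3 Training

The population margin loss is
$$L=\frac1{2t}\sum_{p=1}^t\mathbb E\max\{0,\ \Delta+f_{p,-x_{p+1}}-f_{p,x_{p+1}}\}.$$
The parameters $\theta=(W,v)$ start at $W^{(0)}=w_0\mathbf 1\mathbf 1^\top$ and $v^{(0)}=v_0\mathbf 1$. The first step uses the uniform prior. The second uses the curriculum prior and weight decay $1$:
$$\theta^{(1)}=\theta^{(0)}-\eta_1\nabla L_{\rm unif}(\theta^{(0)}),\qquad \theta^{(2)}=-\eta_2\nabla L_{\rm curr}(\theta^{(1)}).\tag{3}$$

We keep two conventions of the original proof. Weight decay acts on both layers. The margin $\Delta$ is large enough that both gradients are taken on the linear part of the loss. For this it suffices that $\Delta>t^2\max_j|v_j|\max_{y,z}|W_{yz}|$ at $\theta^{(0)}$ and $\theta^{(1)}$.

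## 3 Theoretical Analysis of the Minimal Model

For either prior, define $U,V\in[-1,1]^t$ by
$$U_j=\frac1{t^2}\sum_{j\le r\le p\le t}\mathbb E[x_rx_{p+1}],\qquad V_j=\frac1{t^2}\sum_{j\le r\le p\le t}\mathbb E[x_{r-j+1}\,x_r\,x_p\,x_{p+1}].$$
The sums run over $r$ and $p$, and the expectations include the draw of the chain.

**Lemma 3.1 (Gradient).** *On the linear part of the loss, if $W_{yz}=\alpha+\beta yz$ for $y,z\in\{\pm1\}$, then*
$$-\frac{\partial L}{\partial W_{yz}}=\frac t8\,\langle v,\ U+yzV\rangle,\qquad -\nabla_vL=\frac t2\,(\alpha U+\beta V).$$

**Lemma 3.2 (Uniform prior).** *For all $s\le r\le p$, we have $\mathbb E[x_sx_rx_px_{p+1}]\ge\frac1{15}$.*

**Lemma 3.3 (Curriculum prior).** *Let $\mu_n=(2\epsilon)^n/(n+1)$ for even $n$, and $\mu_n=0$ for odd $n$. Then*
$$V_j=\frac{\mu_j}{t^2}\binom{t-j+2}{2},\qquad 0\le U_j\le\frac1t\sum_{n\ge1}\mu_n,\qquad \sum_jU_j=\sum_jV_j.$$

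These lemmas account for the stages of training as follows.

**The second layer aligns first.** The coefficient $\beta$ measures how much $W$ favors matching tokens. It starts at zero, so the first layer initially receives no signal from $V$. For $v_0>0$, Lemma 3.2 makes $\beta$ positive after one step.

**The off-diagonal entries cancel.** When $v$ is constant, the off-diagonal gradient is proportional to $\sum_j(U_j-V_j)$. Under the curriculum this is exactly zero.

**Moments give the even/odd pattern.** Under the curriculum, $V_j$ vanishes for odd $j$ and decays geometrically along even $j$. For small $\epsilon$, almost all of its mass is at $j=2$, the previous token.

We can now state the main result. Its implied constants depend only on upper bounds for $c_1,c_2,|w_0|,|v_0|$ and $(1-2\epsilon)^{-1}$.

**Proposition 3.4 (Two steps reach the bigram solution).** *Let $t\ge2$, and run (3) with $\eta_1=c_1/t^2$ and $\eta_2=c_2/t$, where $c_1,c_2>0$. There is a number $\kappa=\Theta(c_1c_2^2v_0^2)$ such that, for every input sequence, position $p\le t$ and state $i$,*
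$$f_{p,i}=\kappa\,\epsilon^4\,N_2(p,i)+O\!\left(p\,\epsilon^6+\frac{p^2\epsilon^4}{t}\right).$$

At any fixed position $p$, the error is $O(\epsilon^6)$ as soon as $t\ge\epsilon^{-2}$. Letting $t\to\infty$ gives Proposition A.3 of Edelman et al. Their statement leaves the dependence on $p$ implicit. Remark B.2 shows that the term $p^2\epsilon^4/t$ cannot be dropped when $p$ grows with $t$.

## 4 Conclusion and Discussion

The two-step theorem follows from the sign of one correlation and the independence of flips in a symmetric chain. The argument also extends beyond the uniform prior. The first step uses only that the law of $(\delta,\lambda)$ is invariant under changing either sign, and that $\mathbb E\delta^4>0$. It therefore covers every symmetric Dirichlet prior, with $\mathbb E\delta^4$ in place of $\frac1{15}$. Like the original theorem, our result concerns two states and population gradients. We do not know whether a similar positivity argument works for more states.

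## A Proofs

**Proof of Lemma 3.1.** On the linear part of the loss, (2) gives
$$L=\frac\Delta2-\frac1{2t}\sum_{1\le s\le r\le p\le t}v_{r-s+1}\,\mathbb E[x_rx_{p+1}W_{x_p,x_s}].$$
Substituting $W_{x_p,x_s}=\alpha+\beta x_px_s$ gives the gradient in $v$. For the gradient in $W$, use
$$\frac{\partial W_{x_p,x_s}}{\partial W_{yz}}=\frac{(1+yx_p)(1+zx_s)}4.$$
Both priors are invariant under $a\leftrightarrow b$, so $x$ and $-x$ have the same law. Products of three tokens therefore have mean zero, and the two remaining terms give $U$ and $yzV$. ∎

**Proof of Lemma 3.2.** The pair $(\delta,\lambda)$ is uniform on the square $|\delta|+|\lambda|<1$. Hence every monomial $\delta^k\lambda^l$ has nonnegative mean: it is a square if both exponents are even, and otherwise its mean is zero by symmetry.

For a set $S$ of times, let $F_S=\mathbb E[\prod_{n\in S}x_n\mid a,b]$. Then $F_\emptyset=1$ and $F_{\{1\}}=\sum_{l\ge0}\delta\lambda^l$. If $n=\max S>1$ and $S'=S\setminus\{n\}$, then (1) and $x_{n-1}^2=1$ give
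$$F_S=\delta F_{S'}+\lambda F_{S'\triangle\{n-1\}},$$
where $\triangle$ is symmetric difference. By induction on $\max S$, $F_S$ equals $\delta^{|S|}$ plus a series of monomials with nonnegative coefficients. We may average term by term, because $F_S$ is a polynomial in $\delta,\lambda,F_{\{1\}}$ and $\sum_l|\delta||\lambda|^l\le1$. Thus $\mathbb EF_S\ge\mathbb E\delta^{|S|}$.

After squares are cancelled, $x_sx_rx_px_{p+1}$ is a product over two or four distinct times. Its mean is therefore at least $\mathbb E\delta^4=\mathbb E(a-b)^4=\frac1{15}$. ∎

**Proof of Lemma 3.3.** Here $\lambda=2a-1$ is uniform on $[-2\epsilon,2\epsilon]$, so $\mathbb E\lambda^n=\mu_n$. The chain keeps its state with probability $a$ whatever its past. Given $a$, the variables $\xi_n=x_nx_{n+1}$ are thus independent with mean $\lambda$. For $s\le r\le p$,
$$\mathbb E[x_rx_{p+1}]=\mathbb E[\xi_r\cdots\xi_p]=\mu_{p-r+1},\qquad \mathbb E[x_sx_rx_px_{p+1}]=\mathbb E[\xi_s\cdots\xi_{r-1}\,\xi_p]=\mu_{r-s+1}.$$
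This gives the first two claims. Both $\sum_jU_j$ and $\sum_jV_j$ are sums over all triples $1\le s\le r\le p\le t$. The reflection $r\mapsto s+p-r$ permutes these triples and exchanges $p-r$ with $r-s$, so the sums are equal. ∎

**Proof of Proposition 3.4.**

**First step.** Take $U,V$ for the uniform prior. Lemma 3.1 gives $v^{(1)}_j=v_0+O(1/t)$ and $W^{(1)}_{yz}=\alpha+\beta yz$, where
$$\alpha=w_0+\frac{c_1v_0}{8t}\sum_jU_j=O(1),\qquad \beta=\frac{c_1v_0}{8}\gamma,\qquad \gamma=\frac1t\sum_jV_j.$$
There are $\binom{t+2}3\ge t^3/6$ triples $s\le r\le p\le t$, so Lemma 3.2 gives $\frac1{90}\le\gamma\le1$.

**Second step.** Now take $U,V$ for the curriculum prior. By Lemma 3.3 they are nonnegative and have a common sum $\sigma$, and
$$\frac{\epsilon^2}3\le V_2\le\sigma=O(\epsilon^2),\qquad \sum_{j\ne2}V_j=O(\epsilon^4),\qquad U_j=O(\epsilon^2/t).\tag{A.1}$$
Lemma 3.1 gives
$$W^{(2)}_{yz}=\frac{c_2}8\langle v^{(1)},U+yzV\rangle=\frac{c_2v_0\sigma}4\,\mathbb 1\{y=z\}+O(\epsilon^2/t),\qquad v^{(2)}=\frac{c_2}2(\alpha U+\beta V).$$
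Substitute these into (2). Since $\|v^{(2)}\|_1=O(\epsilon^2)$,
$$f_{p,i}=\frac{c_2^2v_0\sigma}8\sum_{j=1}^p(\alpha U_j+\beta V_j)\,N_j(p,i)+O(p\epsilon^4/t).\tag{A.2}$$
Apply (A.1) and $N_j\le p$. The terms containing $U_j$ contribute $O(p^2\epsilon^4/t)$. The terms containing $V_j$ with $j\ne2$ contribute $O(p\epsilon^6)$. What remains is
$$\frac{c_1c_2^2v_0^2}{64}\,\gamma\sigma V_2\cdot N_2(p,i),$$
and $\gamma\sigma V_2=\Theta(\epsilon^4)$. ∎

## B Additional Results

The same gradient formula yields the supporting lemma of Edelman et al. (their Lemma 3.1), including its constants.

**Lemma B.1.** *Let $w_0=v_0=c>0$. Take steps of size $\eta>0$ on the uniform prior, on the linear part of the loss and without weight decay. Then*
$$W^{(1)}=c\mathbf 1\mathbf 1^\top+c\eta\left[\frac{t^2}6\begin{pmatrix}B&A\\A&B\end{pmatrix}+O(t)\right],\qquad v^{(1)}_j=c+\frac{c\eta}t\left[\binom{t-j+2}2D+O(t)\right],$$
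*where*
$$B=\frac{8\ln2-5}{12}\approx0.045,\qquad A=\frac{7-10\ln2}6\approx0.011,\qquad D=\frac32-2\ln2\approx0.114.$$
*If $\eta t^2$ is bounded away from zero (for example, if $\eta$ is fixed) and $t$ is large, then $v^{(2)}_2>v^{(2)}_j$ for all $j\ne2$.*

*Proof.* **First step.** Put $m=\delta/(1-\lambda)$ and $C_h=m^2+(1-m^2)\lambda^h$, so that $C_1=\lambda+\delta m$. For a fixed chain, iterating (1) gives $\mathbb E[x_p\mid x_1,\dots,x_r]=m+\lambda^{p-r}(x_r-m)$. Hence $\mathbb E[x_sx_r\mid a,b]=C_{r-s}$, and
$$\mathbb E[x_sx_rx_px_{p+1}\mid a,b]=\mathbb E[x_sx_r(\lambda+\delta x_p)\mid a,b]=C_{r-s}C_1+O(|\lambda|^{p-r}).$$
Write $g_h=\mathbb E[C_1C_h]$, $g_\infty=\mathbb E[C_1m^2]$ and $n_j=\binom{t-j+2}2$. The density of $\lambda$ is $1-|\lambda|$, so $\sum_{h\ge0}\mathbb E|\lambda|^h=2$. Therefore, uniformly in $j$,
$$t^2U_j=n_j\,\mathbb Em^2+O(t),\qquad t^2V_j=n_j\,g_{j-1}+O(t),\qquad \sum_h|g_h-g_\infty|\le2.\tag{B.1}$$
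Since $\sum_jn_j=t^3/6+O(t^2)$, Lemma 3.1 gives the stated expansions with
$$B=\frac{\mathbb Em^2+g_\infty}8,\qquad A=\frac{\mathbb Em^2-g_\infty}8,\qquad D=\frac{\mathbb Em^2}2.$$

To evaluate these, let $M=\max(1-a,1-b)$ and $Z=\min(1-a,1-b)/M$. These variables are independent, $Z$ is uniform on $(0,1)$, $\mathbb EM=\frac23$ and $\mathbb EM^2=\frac12$. Moreover,
$$|m|=\frac{1-Z}{1+Z},\qquad C_1=1-2M(1-|m|).$$
Integrating over $Z$, the first three moments of $|m|$ are $2\ln2-1$, $3-4\ln2$ and $6\ln2-4$. Thus
$$g_0=\frac{8\ln2-5}3\approx0.1817,\qquad g_1=\frac{23-32\ln2}3\approx0.2731,\qquad g_\infty=\frac{28\ln2-19}3\approx0.1360,$$
and the values of $A,B,D$ follow.

**Second step.** For $h\ge2$, Cauchy–Schwarz and $\mathbb E\lambda^4=\frac1{15}$ give
$$g_h\le g_\infty+\mathbb E[\lambda^2|C_1|]\le g_\infty+\sqrt{g_1/15}<0.272.$$
So $g_h<0.272<0.273<g_1$ for all $h\ne1$.

Write $W^{(1)}_{yz}=\alpha+\beta yz$. By the first step, $\beta>0$ and $\rho=(c+\alpha)/\beta$ is positive and bounded for large $t$. Lemma 3.1 and (B.1) give
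$$v^{(2)}_j=c+\frac{\eta\beta}{2t}\left[n_j(\rho\,\mathbb Em^2+g_{j-1})+O(t)\right].$$
Since $n_j\le n_2+t$, the bracket at $j=2$ exceeds every other bracket by at least $0.001\,n_2-O(t)$. This is positive for large $t$. ∎

**Remark B.2 (The finite-length term is necessary).** In Proposition 3.4, fix $w_0,v_0,c_1,c_2>0$. Take an alternating input, with $p=t$ and $i=x_t$, so that $N_2(p,i)=0$.

Lemma 3.2 gives $\beta>0$, and its case $r=p$ gives $\alpha\ge w_0$. Every summand in (A.2) is therefore nonnegative. For odd $j\le t/2$ we have $N_j(t,i)\ge t/4$. Keeping only the terms equal to $\mu_2$ in the definition of $U_j$, we also have $U_j\ge\mu_2(t-j)/t^2\ge\mu_2/(2t)$.

It follows that $f_{t,i}=\Omega(t\epsilon^4)$ for large $t$, although the bigram count is zero. This matches the term $p^2\epsilon^4/t$. In particular, the original limit statement cannot hold uniformly over $p\le t$, even after dividing the logits by $p$.
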